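# Pseudo values for censored transformation models attain Gaussian regression rates under arbitrary constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** The pseudo value method of Sit et al. (2019) treats the $n$ linear predictors of a censored transformation model as free parameters of the marginal rank likelihood. We ask whether maximizing over them estimates the predictors as accurately as uncensored Gaussian responses would allow. We assume bounded predictors, a known log-concave error density with bounded curvature and a regular right tail, and a probability, bounded below, that each subject remains uncensored until a fixed time. For every compact constraint set and lower semicontinuous penalty, the pseudo values then satisfy the least squares oracle inequality, up to constants and an additive term. This term is $O(1)$ for the proportional odds model, $O(\log\log n)$ for the probit model and $O(\log n)$ in general. The minimax risk over any compact set of predictors lies, up to such terms, between those of two Gaussian sequence models. The transformation need not be smooth, and censoring may depend on the covariates. The Cox model is not covered.

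The proofs rest on two properties of the marginal likelihood. Its negative log-Hessian is a graph Laplacian with weights of order at least $1/n$ between all central failures, whatever the ranking. It is also the exact likelihood of an experiment whose Kullback–Leibler divergence from the actual one is bounded by a multiple of the same additive term.

*Key words and phrases:* Marginal likelihood, minimax risk, oracle inequality, progressive censoring, pseudo values, transformation models.

## 1 Introduction

Regression for life-time data has to cope with censoring and with an unknown time scale. In a transformation model, an unknown increasing function of the survival time equals a predictor plus an error of known distribution. The marginal likelihood of the ranks removes this function (Kalbfleisch & Prentice 1973, Pettitt 1982, Doksum 1987). Outside the Cox model, however, it is a high-dimensional integral, and under random censoring it is not the probability of the observed data.

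For a fixed number of parameters, large-sample theory is given by Bickel & Ritov (1997) and Gu et al. (2014); see also Hoff & Basu (2026). In high dimensions, Huang et al. (2013) used the explicit Hessian of the Cox partial likelihood to analyse the LASSO, and Klaassen et al. (2017) treated parametric transformations. For nonparametric predictors, Yin et al. (2024) combined neural networks with a spline sieve. They require a smooth transformation, and their rate contains logarithmic factors and a sieve error.

Sit et al. (2019) observed that the marginal likelihood depends on the regression coefficients only through the $n$ predictors. They maximize over these *pseudo values* and pass the result to a linear regression routine, with the aim of making the methods of linear regression available for survival data. Their theory assumes consistency of the coefficients behind the pseudo values. This leaves a basic question. **If the $n$ pseudo values are restricted to a given set, does one censored ranking locate them as accurately as $n$ Gaussian responses would?**

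We answer yes, up to constants and a small additive term, for every compact set of bounded predictors and under conditions (C1)–(C3) below. Two obstacles have to be removed.

The first is curvature. The log-likelihood is concave (Prékopa 1973, Azari Soufiani et al. 2012, Hoff & Basu 2026), but we need a lower bound on its curvature that survives as $n$ grows. Laplacian bounds are familiar for Plackett–Luce rankings and Thurstone choices (Hajek et al. 2014, Vojnovic & Yun 2017). We know of none for one long ranking with general errors. Theorem 1 provides one for every ranking and censoring pattern.

The second is the score. The marginal likelihood is exact under progressive type II censoring, which Pierce & Bellio (2015) use as a reference model for Cox regression. Theorem 2 bounds the cost of passing to such a model from arbitrary independent censoring.

Section 2 states these results, together with the oracle inequality and the minimax comparison. Section 3 gives examples. One shows that, in the uncensored probit model with a wide Gaussian design, the penalty originally proposed for the pseudo values returns rescaled normal scores and does not estimate the predictors consistently. Section 4 concludes, and the proofs follow in the Supplementary Materials.

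## 2 Methodology

Covariates are held fixed throughout, and $n\ge2$. The survival times satisfy
$$W_i:=H(T_i)=Y_i^0+\epsilon_i,\qquad i=1,\dots,n. \tag{2.1}$$
Here $H$ is an unknown increasing bijection of $(0,\infty)$ onto $\mathbb R$, and $Y_i^0$ is any function of the covariates, such as $\mathbf Z_i^\top\boldsymbol\beta$. The errors are independent with known density $f=e^{-\psi}$, hazard $\lambda=e^{\varphi}$ and cumulative hazard $\Lambda$.

The censoring times $(C_i)$ are independent of $(\epsilon_i)$, and their laws may depend on the covariates. We observe $\min(T_i,C_i)$ and $I(T_i\le C_i)$. Since $H$ absorbs a constant, we centre the predictors and put
$$\mathcal Y=\Big\{y\in[-B,B]^n:\sum_iy_i=0\Big\}.$$
We write $\|\cdot\|$ for the Euclidean norm and $g$ for a standard normal vector in $\mathbb R^n$.

### 2.1 The Marginal Likelihood

Let $i_1,\dots,i_k$ label the observed failures in time order. Let $R_r$ be the risk set at the $r$th failure, $n_r=|R_r|$, and $\hat\Lambda_r=\sum_{q\le r}1/n_q$ the Nelson–Aalen estimate. The marginal likelihood is
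$$L(y)=\Pr(y+\epsilon\in K),\qquad K=\{w:\ w_{i_r}<w_l\text{ for all }l\in R_r\setminus\{i_r\},\ r\le k\}, \tag{2.2}$$
where $K$ is held fixed.

If $H$ were known, one could also form the partial likelihood $\prod_r\pi_r(i_r;s_r)$, where $s_r=W_{i_r}$ and
$$\pi_r(l;x)=\lambda(x-Y_l^0)\Big/\sum_{j\in R_r}\lambda(x-Y_j^0),\qquad l\in R_r .$$

### 2.2 Constrained Pseudo Values

Let $\Theta\subset\mathcal Y$ be compact and let $\mathrm{pen}:\Theta\to\mathbb R$ be lower semicontinuous. The pseudo values are
$$\hat Y\in\arg\max_{y\in\Theta}\{\log L(y)-\mathrm{pen}(y)\}. \tag{2.3}$$

Our benchmark is penalized least squares with responses $y^*+\sigma g$ and penalty $b\cdot\mathrm{pen}$. Its basic inequality is governed by
$$\mathcal G(y^*)=E\sup_{y\in\Theta}\Big[2\sigma\langle g,y-y^*\rangle-\|y-y^*\|^2-b\{\mathrm{pen}(y)-\mathrm{pen}(y^*)\}\Big], \tag{2.4}$$
a Gaussian form of the offset complexity of Liang et al. (2015).

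Define also the minimax risk
$$\mathcal R(\Theta)=\inf_{\tilde Y}\sup_{Y^0\in\Theta}E\|\tilde Y-Y^0\|^2$$
from the censored data. Here $H$ and the censoring law are fixed, and $\tilde Y$ may use them. Let $\mathcal R_\sigma(\Theta)$ be the corresponding risk when $Y^0+\sigma g$ is observed.

### 2.3 Finite-Sample Properties

We use three conditions.

**(C1)** $Y^0\in\mathcal Y$, and $\psi$ is twice continuously differentiable with $0<\psi''\le M$.

**(C2)** $\varphi''(x)=O(x^{-2})$ as $x\to+\infty$.

**(C3)** The $C_i$ are independent, and $\Pr\{H(C_i)\ge\tau\}\ge\rho>0$ for all $i$ and some $\tau\in\mathbb R$.

Positive constants $c,C$ depend only on $f$ and $B$, and also on $\tau,\rho$ when (C3) is assumed. Let $x_n$ be the least nonnegative number with $\Pr(\epsilon_1\le B-x_n)\le n^{-3}$, and set
$$m(x)=\int_{x-B}^{x+B}|\varphi''|,\qquad \gamma(x)=\inf_{u\le x+B}\varphi'(u),\qquad \kappa_n=1+\int_{-x_n}^0\frac{m(x)^2}{\gamma(x)}\,dx .$$

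**Remark 1.** Under (C1), $\gamma>0$ and $\kappa_n=O(\log n)$. The probit model satisfies (C1)–(C2) with $\kappa_n=O(\log\log n)$. The family $\lambda(x)=e^x/(1+re^x)$, $r>0$, which includes proportional odds, satisfies them with $\kappa_n=O(1)$. See Section A1. The Cox model has unbounded $\psi''$ and is excluded.

The first theorem is deterministic.

**Theorem 1.** *Assume (C1). For every ranking and censoring pattern, and all $y,h\in\mathbb R^n$,*
$$-h^\top\nabla^2\log L(y)\,h=\sum_{i<j}\omega_{ij}(y)(h_i-h_j)^2\le M\|h\|^2,\qquad \omega_{ij}(y)\ge0 .$$
*For each $\alpha\in(0,1)$ there is $c_\alpha>0$, depending only on $f,B,\alpha$, such that*
$$\omega_{i_qi_r}(y)\ge c_\alpha/n$$
*whenever $y\in[-B,B]^n$, $q\ne r$ and $\hat\Lambda_q,\hat\Lambda_r\in[\alpha,1/\alpha]$.*

The order $1/n$ cannot be improved, because $\sum_{j\ne i}\omega_{ij}\le M$. The next theorem places no restriction on the joint law of the censoring times.

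**Theorem 2.** *Assume (C1) and (C2).*

*(a) We have*
$$0\le E\log\frac{\prod_{r\le k}\pi_r(i_r;s_r)}{L(Y^0)}\le C\kappa_n .$$
*The expectation is the Kullback–Leibler divergence of the law of the data from that of an adaptive progressive type II experiment in which $L$ is the exact likelihood.*

*(b) For every convex Lipschitz function $\Psi:\mathbb R^n\to\mathbb R$,*
$$E\,\Psi\{\nabla\log L(Y^0)\}\le C\kappa_n+\log E\exp\Psi(\sqrt M g).$$

Together these give the main result.

**Theorem 3.** *Assume (C1)–(C3). There are constants $\sigma\ge1$ and $b>0$ in (2.4), depending only on $f,B,\tau,\rho$, such that for all $\Theta$ and $\mathrm{pen}$ as above,*
$$E\|\hat Y-Y^0\|^2\le C\inf_{y^*\in\Theta}\big\{\|y^*-Y^0\|^2+\mathcal G(y^*)+\kappa_n\big\}.$$

**Theorem 4.** *Assume (C1)–(C3). There are $\sigma_0,\sigma_1>0$, depending only on $f,B,\tau,\rho$, such that for every compact $\Theta\subset\mathcal Y$,*
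$$c\,\mathcal R_{\sigma_0}(\Theta)-1\le\mathcal R(\Theta)\le C\{\mathcal R_{\sigma_1}(\Theta)+\kappa_n\}.$$
*The upper bound is attained by unpenalized pseudo values over a finite subset of $\Theta$. If $\Theta$ is star-shaped, then*
$$c\,\mathcal R_1(\Theta)\le\mathcal R(\Theta)\le C\big[\mathcal R_1(\Theta)+\kappa_n\min\{1,\mathcal R_1(\Theta)\}\big].$$

**Remark 2.** For the proportional odds model, therefore, $\mathcal R(\Theta)\asymp\mathcal R_1(\Theta)$ uniformly over all $n$ and all compact star-shaped $\Theta\subset\mathcal Y$. Censoring and ignorance of $H$ together cost a constant factor.

## 3 Examples

### 3.1 Convex Constraints

Assume (C1)–(C3). Let $\Theta$ be convex and contain $Y^0$, and take no penalty. Write $\Pi_\Theta$ for the projection onto $\Theta$.

Substitute $y-Y^0=\sigma u$ in (2.4). By convexity $u\in\Theta-Y^0$, so
$$\mathcal G(Y^0)\le\sigma^2E\sup_{u\in\Theta-Y^0}\{2\langle g,u\rangle-\|u\|^2\}\le2\sigma^2E\langle g,\Pi_\Theta(Y^0+g)\rangle .$$
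The last expectation is the number of degrees of freedom, df, of constrained least squares. Hence
$$E\|\hat Y-Y^0\|^2\le C(\mathrm{df}+\kappa_n).$$

Suppose next that the $\delta\sqrt n$-entropy of $\Theta$ is $O(\delta^{-\nu})$, with $0<\nu<2$. Let $Z_r$ be the supremum of $\langle g,u\rangle$ over $u\in\Theta-Y^0$ with $\|u\|\le r$. Convexity gives $\langle g,u\rangle\le Z_r\max(1,\|u\|/r)$, so
$$\mathcal G(Y^0)\le2\sigma EZ_r+\sigma^2EZ_r^2/r^2 .$$
Dudley's bound gives $EZ_r=O(n^{\nu/4}r^{1-\nu/2})$, and $\mathrm{Var}\,Z_r\le r^2$. Choosing $r^2=n^{\nu/(2+\nu)}$ yields
$$n^{-1}E\|\hat Y-Y^0\|^2=O(n^{-2/(2+\nu)}).$$

By the entropy bounds in van der Vaart & Wellner (1996, Section 2.7), this is $O(n^{-2/3})$ for a monotone dose effect. For a Hölder ball of smoothness $s>d/2$ on $[0,1]^d$, it is $O(n^{-2s/(2s+d)})$. Neither rate has a logarithmic factor or requires smoothness of $H$.

### 3.2 The Moore–Penrose Penalty

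Let $X$ be the $n\times p$ design matrix. The LASSO version of Stage 2 in Sit et al. (2019) uses the penalty $\ell\|X^+y\|_1$, where $X^+$ is the Moore–Penrose inverse and $\ell$ is a tuning parameter. When $p\gg n$, this penalty need not reward sparsity. The following result is separate from Theorem 3 and imposes no bound on $y$.

**Proposition 1.** *Consider the uncensored probit model. Let $X$ have independent $N(0,1)$ entries, with $n\to\infty$ and $p/n\to\infty$. Fix $\nu_0\in(0,1)$, and let $\hat Y$ maximize $\log L(y)-\nu_0\sqrt{\pi n/2}\,\|X^+y\|_1$ over $\mathbb R^n$. If $z$ is the vector of expected normal scores of the observed ranks, then*
$$n^{-1}\|\hat Y-(\nu_0^{-1}-\nu_0)z\|^2\to0\quad\text{in probability.}$$

Suppose $Y^0=X\boldsymbol\beta$ with $\|\boldsymbol\beta\|$ fixed. Then $z=W/(1+\|\boldsymbol\beta\|^2)^{1/2}+o_P(\sqrt n)$ in norm, so the pseudo values reproduce a multiple of the noisy responses $W$. Their mean squared distance from $Y^0$ is at least $\|\boldsymbol\beta\|^2/(1+\|\boldsymbol\beta\|^2)-o_P(1)$. A subsequent linear regression can still select variables, but it must do all the denoising.

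To retain sparsity, centre the columns of $X$ and use $\mathrm{pen}(y)=\ell\min\{\|\boldsymbol\beta\|_1:X\boldsymbol\beta=y\}$ on $\mathcal Y\cap\mathrm{range}(X)$. Then (2.4) is the quantity bounded in the usual analysis of the Gaussian LASSO.

## 4 Discussion

Under (C1)–(C3), any bound on the Gaussian quantity (2.4) is also a bound for the pseudo values. The constraint set enters only through that quantity, so no separate survival analysis is needed for each new set or penalty.

The results have several limits. They concern in-sample error and the exact maximizer in (2.3), so they do not address Monte Carlo error or selection by a subsequent greedy algorithm. The constants deteriorate with $B$ and are not sharp. The Cox score is not sub-Gaussian, so our comparison does not apply to it. We do not know whether the $\log\log n$ term for the probit model is necessary.

## Supplementary Materials

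### A1 Preliminaries

Under (C1), $f$ has exponential tails and $\psi'$ grows at most linearly. This justifies differentiating under the integrals below.

Since $\lambda(x)=E\{\psi'(\epsilon_1)\mid\epsilon_1>x\}$, we have $\varphi'=\lambda-\psi'>0$. Also $\varphi'\ge-\psi'$, which stays above a positive constant near $-\infty$. Thus $\gamma$ is positive, continuous and nonincreasing.

Further,
$$0<\lambda'(x)=E\{\psi''(\epsilon_1)\mid\epsilon_1>x\}-\mathrm{Var}\{\psi'(\epsilon_1)\mid\epsilon_1>x\}\le M .$$
Hence $|\varphi''|=|\lambda'-\psi''|\le M$. As $x_n=O(\log n)$, we get $\kappa_n=O(\log n)$.

In the probit model, $\varphi''(x)=-\mathrm{Var}(\epsilon_1\mid\epsilon_1>x)=O(x^{-2})$ as $x\to+\infty$, and $\gamma(x)\ge c(1+|x|)$ for $x\le0$. Thus $\kappa_n=O(\log\log n)$.

For $\lambda(x)=e^x/(1+re^x)$, both $\psi''$ and $-\varphi''$ are positive multiples of $e^x/(1+re^x)^2$. Thus $\kappa_n=O(1)$.

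We use the FKG inequality in the following form (Karlin & Rinott 1980). Condition a product density on a set closed under coordinatewise maxima and minima. Under the resulting law, nondecreasing functions have nonnegative covariance. Consequently, reweighting this law by a nondecreasing function makes it stochastically larger.

### A2 Proof of Theorem 1

Let $\mu_y$ be the law of $w=y+\epsilon$ given $w\in K$, and put $\xi_i=\psi'(w_i-y_i)$. Differentiation gives
$$\nabla\log L=E_{\mu_y}\xi,\qquad -\nabla^2\log L=\mathrm{diag}\{E_{\mu_y}\psi''(w_i-y_i)\}-\mathrm{Cov}_{\mu_y}(\xi)\preceq MI .$$
Since $L(y+a\mathbf 1)=L(y)$, the gradient and each row of the Hessian sum to zero. This gives the Laplacian form, with $\omega_{ij}=\mathrm{Cov}_{\mu_y}(\xi_i,\xi_j)$. The cone $K$ is closed under maxima and minima, so $\omega_{ij}\ge0$ by FKG.

Now fix $y\in[-B,B]^n$ and $i=i_q$, $j=i_r$ as in the theorem, with $q<r$.

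**Step 1: Localization.** By FKG and log-concavity, $\mu_y$ lies stochastically between $\mu_{-B\mathbf 1}$ and $\mu_{B\mathbf 1}$.

Under $\mu_{a\mathbf 1}$, the variables $u_l=\Lambda(w_{i_l}-a)$ have density proportional to $\exp\{-\sum_ln_l(u_l-u_{l-1})\}$ on $0=u_0<u_1<\cdots<u_k$. So $u_r$ has the law of $\sum_{l\le r}E_l/n_l$, with independent standard exponentials $E_l$. For $x>0$,
$$\Pr(u_r>x)\le\hat\Lambda_r/x,\qquad \Pr(u_r<x)\le e\,Ee^{-u_r/x}=e\prod_{l\le r}\Big(1+\frac1{n_lx}\Big)^{-1}\le ex/\hat\Lambda_r .$$
The same bounds hold with $q$ in place of $r$. Hence there is $x_0=x_0(f,B,\alpha)$ such that
$$\mu_y(|w_i|>x_0)\le1/16,\qquad\mu_y(|w_j|>x_0)\le1/16. \tag{A.1}$$

**Step 2: Spread.** The law $\mu_{y+\delta\mathbf 1}$ is the translate of $\mu_y$ by $\delta\mathbf 1$. Since $\sum_lE_{\mu_y}\xi_l=0$, Taylor's theorem gives $\mathrm{KL}(\mu_y\|\mu_{y+\delta\mathbf 1})\le nM\delta^2/2$. Pinsker's inequality then yields
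$$\mu_y(x<w_i\le x+\delta)\le\delta\sqrt{nM}/2\qquad\text{for all }x. \tag{A.2}$$

**Step 3: Raising $w_i$ raises $w_j$ at a definite rate.** Put $U=R_q\setminus\{i\}$, so that $j\in U$. Given $w_i=s$, the law $\nu_s$ of $(w_l)_{l\in U}$ is a product law conditioned on the order relations within $U$ and on $\min_Uw_l>s$. By FKG, $\nu_s$ increases stochastically with $s$. Thus $\chi(s)=E_{\nu_s}\xi_j$ is nondecreasing.

Choose $A>0$ with $A^2+A\psi'(-x_0-B)\ge M$. Let $p_l$ be the unconditioned density of $e^{Aw_l}$. At $\zeta=e^{Ax}$ with $x\ge-x_0$,
$$(\log p_l)''(\zeta)=\frac{A^2+A\psi'(x-y_l)-\psi''(x-y_l)}{A^2\zeta^2}\ge0 .$$
So on this half-line the change of variable makes every density log-*convex*.

Take $-x_0\le s<s'\le x_0$, and put
$$d=e^{As'}-e^{As},\qquad T(x)=A^{-1}\log(e^{Ax}+d).$$
Applied coordinatewise, $T$ maps the support of $\nu_s$ onto that of $\nu_{s'}$. In the variables $\zeta_l=e^{Aw_l}$, the density of $\nu_{s'}$ relative to the image of $\nu_s$ is proportional to $\prod_lp_l(\zeta_l)/p_l(\zeta_l-d)$. This is nondecreasing by log-convexity. By FKG, $\nu_{s'}$ dominates the image of $\nu_s$.

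For $s<x\le x_0$, concavity of $u\mapsto\log(1+u)$ gives
$$e^{-2Ax_0}(s'-s)\le T(x)-x\le s'-s .$$
Put $c_0=\min\{\psi''(x):|x|\le3x_0+B\}$. Since $T(x)\ge x$ everywhere,
$$\chi(s')-\chi(s)\ge c_0e^{-2Ax_0}(s'-s)\,\nu_s(w_j\le x_0). \tag{A.3}$$

**Step 4: Conclusion.** Let $w'$ be an independent copy of $w$. Then
$$\omega_{ij}=E\big[\{\psi'(w_i'-y_i)-\psi'(w_i-y_i)\}\{\chi(w_i')-\chi(w_i)\};\ w_i<w_i'\big],$$
and the integrand is nonnegative. By (A.3),
$$\omega_{ij}\ge c_0^2e^{-2Ax_0}\delta^2\Pr(w_i'>w_i+\delta,\ w_i\ge-x_0,\ w_i'\le x_0,\ w_j\le x_0).$$
Take $\delta=1/(8\sqrt{nM})$. By (A.1) and (A.2), the probability is at least $1/2-4/16$. ∎

### A3 Proof of Theorem 2

Condition on the censoring times. All bounds will be uniform in them. For a set $R$ of subjects, write
$$\theta_R(x)=\sum_{l\in R}\lambda(x-Y_l^0),\qquad F_R(x)=\sum_{l\in R}\Lambda(x-Y_l^0),$$
and abbreviate $\theta_r=\theta_{R_r}$ and $F_r=F_{R_r}$.

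**Step 1: The reference experiment.** Given the first $r-1$ failures, let
$$R(x)=\{l\notin\{i_1,\dots,i_{r-1}\}:H(C_l)\ge x\},\qquad x>s_{r-1}.$$
Under the true law $\mathbb P$, the next failure time $s_r$ has hazard $\theta_{R(x)}(x)$, where $s_r=\infty$ means $k=r-1$. Then $R_r=R(s_r)$, and $i_r$ is drawn from $\pi_r(\cdot\,;s_r)$.

So the data $(k,s,i)$ have density $q\prod_r\pi_r(i_r;s_r)$. Here $q$ is the product of the conditional densities of the $s_r$ and the conditional probability of $s_{k+1}=\infty$.

Define $\mathbb Q$ as follows. Draw an independent sample $\tilde W=Y^0+\tilde\epsilon$. Generate $s_r$ and $R_r$ from the same conditional laws as before, but take $i_r=\arg\min_{l\in R_r}\tilde W_l$. Withdrawals now depend only on earlier labels and independent randomness, so this is adaptive progressive type II censoring of $\tilde W$.

The joint density of the data and $\tilde W$ is $q\,I(\tilde W\in K)\prod_lf(\tilde W_l-Y_l^0)$. Thus the data have density $qL(Y^0)$, and they would have density $qL(y)$ if $\tilde W$ were centred at $y$. It follows that the expectation in (a) equals $\mathrm{KL}(\mathbb P\|\mathbb Q)$, and that
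$$\nabla\log L(Y^0)=E_{\mathbb Q}(\tilde\xi\mid\text{data}),\qquad\tilde\xi_l=\psi'(\tilde\epsilon_l). \tag{A.4}$$

**Step 2: A second clock.** Work under $\mathbb P$. The event $s_1\le-x_n$ has probability at most $n^{-2}$.

The cone $K$ contains a product of $n$ intervals of length $1/n$ inside $[0,1]^n$. Hence $-\log L(Y^0)\le Cn^2$ always, and that event contributes at most $C$ to the divergence. From now on, condition on $s_1>-x_n$ and put $s_0=t_0=-x_n$.

Let $E_r$ be standard exponentials, independent of each other and of the data. For $r\le k$, define $t_r$ by
$$F_r(t_r)=F_r(t_{r-1})+E_r .$$
Integrating out the censored coordinates in (2.2) gives, with $R_{k+1}=\emptyset$,
$$L(Y^0)=\int_{u_1<\dots<u_k}\prod_r\lambda(u_r-Y^0_{i_r})\,e^{-F_r(u_r)+F_{r+1}(u_r)}\,du\ \ge\ e^{-F_1(t_0)}E\Big\{\prod_r\pi_r(i_r;t_r)\,\Big|\,\text{data}\Big\}.$$
The inequality comes from restricting to $u_1>t_0$. Note that $F_1(t_0)\le n\Lambda(B-x_n)\le1$.

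Given the past, $s_r$ and $E_r$, the label $i_r$ has law $\pi_r(\cdot\,;s_r)$. Jensen's inequality therefore gives
$$E\log\frac{\prod_r\pi_r(i_r;s_r)}{L(Y^0)}\le1+E\sum_{r\le k}\mathrm{KL}\{\pi_r(\cdot\,;s_r)\|\pi_r(\cdot\,;t_r)\}\le1+\frac18E\sum_{r\le k}\Gamma_r, \tag{A.5}$$
where $\Gamma_r=(\int_{s_r}^{t_r}m)^2$. The last step is Hoeffding's lemma, because the range over $l$ of $\varphi(t_r-Y_l^0)-\varphi(s_r-Y_l^0)$ is at most $\Gamma_r^{1/2}$.

**Step 3: A Lyapunov function.** Put
$$v(x)=\int_x^\infty m(u)^2\exp\Big(-\int_x^u\gamma\Big)du,\qquad G(x)=\int_{-x_n}^xv .$$
Then $\gamma v-v'=m^2$.

The integral $\int_{-x_n}^u\exp(-\int_x^u\gamma)\,dx$ is at most $1/\gamma(u)$ for $u\le0$, and at most $u+1/\gamma(0)$ for $u>0$. By Fubini's theorem and (C2), $G(\infty)\le C\kappa_n$.

Since $\theta_r'/\theta_r\ge\gamma$, we have $-(v/\theta_r)'\ge m^2/\theta_r$. With $D_r=F_r(t_r)-F_r(s_r)$, the Cauchy–Schwarz inequality gives
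$$D_r\Big\{\frac{v(s_r)}{\theta_r(s_r)}-\frac{v(t_r)}{\theta_r(t_r)}\Big\}\ge\int_{s_r}^{t_r}\theta_r\int_{s_r}^{t_r}\frac{m^2}{\theta_r}\ge\Gamma_r . \tag{A.6}$$

Define
$$U_R(s,t)=\{F_R(t)-F_R(s)\}\{G(t)-G(s)\}.$$
This is a sum over $l\in R$ of nonnegative terms, so *censoring can only decrease it*. Put $U_r=U_{R_r}(s_r,t_r)$, $U_0=0$ and $I_r=I(r\le k)$.

**Step 4: One transition.** Suppose $k\ge r-1$, and let $E'$ denote expectation given all variables with index less than $r$. All terms below are integrable. Indeed, on $[-x_n,\infty)$ the functions $v$, $G$ and $1/\theta_R$ with $R\ne\emptyset$ are bounded, $F_R$ grows at most quadratically, and the finite times have exponential tails.

First consider $\Upsilon(x)=U_{R(x)}(x,t_{r-1})$. It is nonnegative, starts at or below $U_{r-1}$, and is piecewise smooth with downward jumps. Integrating by parts against the law of $s_r$ gives
$$E'I_r\Upsilon(s_r)\le U_{r-1}+E'I_r\frac{\Upsilon'(s_r)}{\theta_r(s_r)}=U_{r-1}+E'I_r\Big\{G(s_r)-G(t_{r-1})-(D_r-E_r)\frac{v(s_r)}{\theta_r(s_r)}\Big\}.$$

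Next, given $s_r$, the time $t_r$ has hazard $\theta_r$ on $(t_{r-1},\infty)$. Integrating $U_{R_r}(s_r,\cdot)$ by parts gives
$$E'I_rU_r=E'I_r\Upsilon(s_r)+E'I_r\Big\{G(t_r)-G(s_r)+D_r\frac{v(t_r)}{\theta_r(t_r)}\Big\}.$$

Finally,
$$E'I_rE_r\frac{v(s_r)}{\theta_r(s_r)}\le\int_{s_{r-1}}^\infty v(x)\,E'I(s_r>x)\,dx=E'\{G(s_r)-G(s_{r-1})\}.$$

Combining these three displays with (A.6),
$$E'I_r(U_r+\Gamma_r)\le U_{r-1}+E'I_r\{G(t_r)-G(t_{r-1})\}+E'\{G(s_r)-G(s_{r-1})\}.$$
Multiply by $I_{r-1}$, take expectations and sum over $r$. The sums telescope, and we obtain
$$E\sum_{r\le k}\Gamma_r\le2G(\infty)\le C\kappa_n .$$
With (A.5), this proves (a).

**Step 5: The score.** Let $\Phi$ be a convex function on $\mathbb R$ with bounded continuous first and second derivatives. Gaussian integration by parts and the identity $E\psi'(\tilde\epsilon_1)u(\tilde\epsilon_1)=Eu'(\tilde\epsilon_1)$ give
$$\frac d{dt}E\Phi(N_t)=\frac12E[\{\psi''(\tilde\epsilon_1)-M\}\Phi''(N_t)]\le0,\qquad N_t=\sqrt t\,\tilde\xi_1+\sqrt{(1-t)M}\,g_1 .$$
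So $\tilde\xi_1$ is below $\sqrt Mg_1$ in convex order. By independence, the same holds for the vectors.

The entropy inequality, (A.4) and Jensen's inequality now give
$$E_{\mathbb P}\Psi\{\nabla\log L(Y^0)\}\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log Ee^{\Psi(\tilde\xi)}\le C\kappa_n+\log Ee^{\Psi(\sqrt Mg)}.\qquad∎$$

### A4 Proof of Theorem 3

**Step 1: The basic inequality.** Split the subjects with $H(C_i)\ge\tau$ into three groups, according as $W_i\le\tau-1$, $\tau-1<W_i<\tau$ or $W_i\ge\tau$. By (C1) and (C3), each subject belongs to each group with probability at least $2\alpha$, for a constant $\alpha>0$.

Let $\mathcal E$ be the event that each group has at least $\alpha n$ members. Hoeffding's inequality gives $\Pr(\mathcal E^c)\le3e^{-2\alpha^2n}$.

Let $\eta_i$ indicate membership of the middle group. The $\eta_i$ are independent. On $\mathcal E$, each member of that group is an observed failure, preceded by at least $\alpha n$ failures and with at least $\alpha n$ subjects at risk. Its Nelson–Aalen value therefore lies in $[\alpha,1/\alpha]$.

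Put $S=\nabla\log L(Y^0)$ and
$$D(h)=\min_a\sum_i\eta_i(h_i-a)^2=\Big(\sum_i\eta_i\Big)^{-1}\sum_{i<j}\eta_i\eta_j(h_i-h_j)^2,$$
with $D=0$ if the group is empty. On $\mathcal E$, Theorem 1 and Taylor's theorem give, for some constant $c_1>0$ and all $Y^0+h\in\mathcal Y$,
$$\langle S,h\rangle-\tfrac M2\|h\|^2\le\log L(Y^0+h)-\log L(Y^0)\le\langle S,h\rangle-2c_1D(h).$$

Fix $y^*\in\Theta$. Put $h^*=y^*-Y^0$, $\hat u=\hat Y-y^*$ and $\phi(u)=\mathrm{pen}(y^*+u)-\mathrm{pen}(y^*)$. Since $2D(\hat u+h^*)\ge D(\hat u)-2\|h^*\|^2$, the optimality of $\hat Y$ gives
$$c_1D(\hat u)\le\langle S,\hat u\rangle-\phi(\hat u)+C\|h^*\|^2 .$$

Set $c_2=2\alpha c_1/5$. It follows that, on $\mathcal E$,
$$c_2\|\hat u\|^2\le\Xi_1+\Xi_2+C\|h^*\|^2, \tag{A.7}$$
where
$$\Xi_1=\sup_u\{\langle S,u\rangle-3c_2\|u\|^2-\phi(u)/2\},\qquad\Xi_2=\sup_u\{4c_2\|u\|^2-c_1D(u)-\phi(u)/2\}.$$
The suprema run over $u\in\Theta-y^*$, and both are nonnegative. Define
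$$\mathcal J(A)=E\sup_u\{A\langle g,u\rangle-c_2\|u\|^2-\phi(u)/2\}.$$
By Jensen's inequality, $\mathcal J$ is nondecreasing in $A\ge0$.

**Step 2: The score term.** For Lipschitz $\Psi_0$, the inequality of Bobkov & Götze (1999) states that
$$\log E\exp\inf_z\{\Psi_0(z)+\|g-z\|^2/2\}\le E\Psi_0(g);$$
compare Vitale (1996). Put $\vartheta=4c_2/M$ and take
$$\Psi_0(z)=\vartheta\sup_u\{\sqrt M\langle z,u\rangle-c_2\|u\|^2-\phi(u)/2\}.$$
Completing the square shows that the infimum is at least $\Psi(\sqrt Mg)$, where
$$\Psi(x)=\vartheta\sup_u\{\langle x,u\rangle-3c_2\|u\|^2-\phi(u)/2\}.$$
This $\Psi$ is convex and Lipschitz, and $\Psi(S)=\vartheta\Xi_1$. Theorem 2(b) therefore gives $E\Xi_1\le C\kappa_n+\mathcal J(\sqrt M)$.

**Step 3: The curvature term.** Since $\sum_iu_i=0$, we have $\sum_i(u_i-a)^2=\|u\|^2+na^2$. Also $c_1E\eta_i\ge5c_2$. Hence
$$\Xi_2\le\sup_{u,\,|a|\le2B}\Big\{c_1\sum_i(E\eta_i-\eta_i)(u_i-a)^2-c_2\|u\|^2-5c_2na^2-\phi(u)/2\Big\}.$$

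Symmetrize with an independent copy $\eta'$ and independent signs $\varepsilon_i$. The maps $x\mapsto c_1(\eta_i'-\eta_i)x^2$ are $8Bc_1$-Lipschitz on $[-4B,4B]$.

We use the contraction lemma of Meir & Zhang (2003). If the $\phi_i$ are $\ell$-Lipschitz and $c(t)$ is any offset, then
$$E\sup_t\Big\{\sum_i\varepsilon_i\phi_i(x_i(t))+c(t)\Big\}\le E\sup_t\Big\{\ell\sum_i\varepsilon_ix_i(t)+c(t)\Big\}.$$
After contraction the supremum over $a$ separates, and its expectation is at most $(8Bc_1)^2/(20c_2)$. Writing $\varepsilon=\sqrt{\pi/2}\,E(g\mid\mathrm{sign}\,g)$ and using Jensen's inequality, we get
$$E\Xi_2\le C+\mathcal J\big(8Bc_1\sqrt{\pi/2}\big).$$

**Step 4: Conclusion.** Let $A=\max(\sqrt M,\,8Bc_1\sqrt{\pi/2},\,2c_2)$, $\sigma=A/(2c_2)$ and $b=1/(2c_2)$. Then $\mathcal J(A)=c_2\mathcal G(y^*)$.

Take expectations in (A.7). The event $\mathcal E^c$ contributes at most $12B^2ne^{-2\alpha^2n}\le C$ to $E\|\hat u\|^2$. The inequality $\|\hat Y-Y^0\|^2\le2\|\hat u\|^2+2\|h^*\|^2$ completes the proof. ∎

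### A5 Proof of Theorem 4

The argument uses local packings, in the tradition of Le Cam and Birgé; see Neykov (2022) for the Gaussian case.

**Lemma 1.** *Suppose an experiment indexed by $\Theta$ has minimax risk $\mathcal R^*$ and satisfies $\mathrm{KL}(P_y\|P_{y'})\le a\|y-y'\|^2/2$. Put $\delta^2=8\mathcal R^*+1/a$, and let $\Theta'$ be a maximal $\delta$-separated subset of $\Theta$. If $320a\varsigma^2\le1$, then for each $y^*\in\Theta'$,*
$$E\max_{u\in\Theta'-y^*}\{2\varsigma\langle g,u\rangle-\|u\|^2\}\le3\varsigma^2 .$$

*Proof.* Let $r\ge\delta$. Consider $N\ge2$ points of $\Theta$ that are $r$-separated and lie within $4r$ of a point of $\Theta$. Fano's inequality gives
$$\frac{r^2}8\ge\mathcal R^*\ge\frac{r^2}4\Big(1-\frac{8ar^2+\log2}{\log N}\Big),$$
so $\log N\le18ar^2$.

Let $N(r)$ be the largest number of points of $\Theta'$ in a ball of radius $r$ centred in $\Theta$. Then $N(4\delta)\le e^{18a\delta^2}$. By covering, $N(4r)\le e^{18ar^2}N(r)$ for $r\ge\delta$. Iterating gives $\log N(4^j\delta)\le1.2a(4^j\delta)^2$ for $j\ge1$.

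Hence, for every $r\ge0$, at most $e^{20ar^2}\le e^{r^2/(16\varsigma^2)}$ points of $\Theta'$ lie within $r$ of $y^*$. Bounding the maximum by a sum of exponentials, the expectation is at most
$$4\varsigma^2\log\sum_ue^{-\|u\|^2/(8\varsigma^2)}\le4\varsigma^2\log\int_0^\infty\frac r{4\varsigma^2}e^{-r^2/(16\varsigma^2)}dr=4\varsigma^2\log2.\qquad∎$$

**Upper bound.** Take $\sigma$ from Theorem 3, and set $\sigma_1^2=320\sigma^2$. Apply Lemma 1 to the Gaussian experiment with noise level $\sigma_1$, taking $a=\sigma_1^{-2}$ and $\varsigma=\sigma$. Now use Theorem 3 on $\Theta'$, with $y^*$ within $\delta$ of $Y^0$. The risk is at most
$$C(\delta^2+3\sigma^2+\kappa_n)\le C\{\mathcal R_{\sigma_1}(\Theta)+\kappa_n\}.$$

**Lower bound.** The censored data are a function of $W$ and the censoring times. Since $E\{\psi(\epsilon_1+h)-\psi(\epsilon_1)\}\le Mh^2/2$, Lemma 1 applies to them with $a=M$.

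Put $\sigma_0^2=1/(1280M)$ and $\varsigma=2\sigma_0$. Let $y^*\in\Theta'$ be within $\delta$ of $Y^0$, and let $y^*+u$ be the least squares fit over $\Theta'$ to $Y^0+\sigma_0g$. Then $\|u\|^2\le2\sigma_0\langle g,u\rangle+2\delta\|u\|$, and hence
$$\tfrac12\|u\|^2\le2\varsigma\langle g,u\rangle-\|u\|^2+8\delta^2 .$$
Lemma 1 gives $\mathcal R_{\sigma_0}(\Theta)\le C\{\mathcal R(\Theta)+1\}$.

**Star-shaped sets.** Shrinking $\Theta$ towards its centre produces a subset of $\Theta$. So for $\varsigma'\le\varsigma$,
$$\mathcal R_{\varsigma'}\le\mathcal R_\varsigma\le(\varsigma/\varsigma')^2\mathcal R_{\varsigma'} .$$
Thus $\mathcal R_{\sigma_0}\asymp\mathcal R_1\asymp\mathcal R_{\sigma_1}$.

Let $d$ be the diameter of $\Theta$. The set contains a segment of length $d/2$, so Le Cam's two-point bound places both $\mathcal R$ and $\mathcal R_1$ in $[c\min(1,d^2),d^2]$. If $d\le1$, the claim follows at once. If $d>1$, both risks exceed a constant, and it follows from the general bounds. ∎

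### A6 Proof of Proposition 1

**The penalty.** Write $X^+y=X^\top(XX^\top)^{-1}y$. As $p/n\to\infty$, we have $\|XX^\top/p-I\|_{\rm op}\to0$ in probability. Symmetrization and contraction give
$$E\sup_{\|u\|=1}\big|p^{-1}\|X^\top u\|_1-\sqrt{2/\pi}\big|\le4\sqrt{n/p};$$
this is the phenomenon of Figiel et al. (1977). So the penalty equals $\{1+o_P(1)\}\nu_0\sqrt n\|y\|$, uniformly in $y$.

**The likelihood.** Let $V$ consist of the order statistics of an independent standard normal sample, arranged according to the observed ranks. Then $EV=z$, and $E\|V-z\|^2=n-\|z\|^2=o(n)$ (Hoeffding 1953).

For $\nu\in(0,1)$, put $\mu=\nu^2/(1-\nu^2)$ and $a_\nu=\nu^{-1}-\nu$, so that $\mu a_\nu=\nu$. Completing the square in (2.2) gives
$$\chi(y):=\log\{n!\,\nu^nL(y)\}-\tfrac\mu2\|y\|^2=\log E\exp\{-\tfrac{1+\mu}2\|y-a_\nu V\|^2\}.$$
Thus $\chi\le0$ everywhere, and $\chi(a_\nu z)\ge-o(n)$ by Jensen's inequality. Theorem 1 gives $\nabla^2\chi\succeq-(1+\mu)I$. These three facts force $\|\nabla\chi(a_\nu z)\|^2=o(n)$, that is,
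$$\|\nabla\log L(a_\nu z)-\nu z\|=o(\sqrt n).$$

**The maximizer.** Put $r=\|\hat Y\|/\sqrt n$ and $d=r-\langle z,\hat Y\rangle/n\ge0$. Compare the objective at $\hat Y$ and at $a_\nu z$. Concavity of $\log L$ gives
$$(\nu_0-\nu)(r-a_\nu)+\nu d\le o_P(1)(1+r).$$
Taking $\nu$ just below and just above $\nu_0$ shows that $r\to a_{\nu_0}$ in probability. Taking $\nu=\nu_0$ then gives $d\to0$. Therefore
$$n^{-1}\|\hat Y-a_{\nu_0}z\|^2=r^2-2a_{\nu_0}(r-d)+a_{\nu_0}^2\|z\|^2/n\to0.\qquad∎$$
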